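\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cind}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\ant}{ant}
\DeclareMathOperator{\pa}{pa}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\title{Gaussian Ancestral Graphs with Large Girth and Sparse Covariance Are Sparsest without Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian distribution whose covariance graph is a tree is faithful to that graph, but a single cycle destroys this guarantee. Faithfulness is mainly used to ensure that the true graph is the simplest one that fits the distribution. We show that this conclusion survives the presence of long cycles, even when hidden and selection variables are allowed. Let a regular Gaussian distribution be generated by an ancestral graph $G$ with arbitrary nonzero edge parameters. If each variable is correlated with at most $D$ others and $G$ has girth at least $14D^2$, then every ancestral graph that fits the distribution either has more edges than $G$ or is Markov equivalent to $G$. Girth $6D+8$ suffices when $G$ is the covariance graph itself. The competing graph is unrestricted, and nothing is assumed about the signs or sizes of the parameters. We also show that the dependence on $D$ cannot be removed. There are covariance graphs of arbitrarily large girth with Gaussian distributions that are Markov to a maximal ancestral graph having an arbitrarily small fraction of their number of edges. By contrast, no directed acyclic graph or undirected graph can save a single edge on a Gaussian covariance graph of girth at least five.
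\end{abstract}

\section{Introduction}

Graphical models describe the dependence structure of a random vector $\mathbf X=(X_v,\,v\in V)'$ by a graph on $V$. Several kinds of graph are in use. A missing edge stands for a marginal independence in a covariance graph (see \citealp{CW93}; \citealp{K96}), and for an independence given all other variables in a concentration graph. Directed acyclic graphs (DAGs) describe recursive systems of regressions. The ancestral graphs of \cite{RS02} contain all three kinds, and they describe the independences that remain when some variables of a DAG are hidden or conditioned on.

A distribution $P$ is \emph{Markov} to a graph if every separation in the graph is a conditional independence in $P$. It is \emph{faithful} if the converse holds too. Faithfulness is a generic property, but its quantitative form is restrictive \citep{URBY13}, so it is of interest to know what holds for \emph{all} parameter values. \cite{BGM00} proved that Gaussian distributions are faithful to their concentration graphs when these are trees. \cite{MR09} proved the same for covariance trees and asked about other classes of graphs. Their theorem was extended beyond the Gaussian case by \cite{P13} and \cite{MRR13}. It does not extend to graphs with cycles: the two paths around a cycle of any length can cancel, and can even make adjacent variables conditionally independent (Example~\ref{ex}).

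One may still hope that the main consequence of faithfulness holds in the presence of cycles. This is the \emph{sparsest Markov representation} property of \cite{RU18}. With $|G|$ denoting the number of edges of the true graph $G$, it reads
\begin{equation}\label{smr}
H\text{ fits }P\quad\Longrightarrow\quad |H|>|G|\ \text{ or }\ H\text{ is Markov equivalent to }G.
\end{equation}
This is what a penalized likelihood search needs in order to find $G$. \cite{RU18} derived (\ref{smr}) among DAGs from a restricted form of faithfulness, and \cite{BSSU20} did so among maximal ancestral graphs without undirected edges. Both of these results assume that adjacent variables are never conditionally independent. \cite{SS19} and \cite{CDS23} exploit the locally tree-like structure of large networks. They assume a local form of faithfulness, together with conditions on the parameters that make long paths negligible.

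In this paper we prove (\ref{smr}) among all ancestral graphs while allowing long paths to cancel exactly. Suppose that $P$ is a regular Gaussian distribution, that the edge parameters of the ancestral graph $G$ are nonzero, and that the covariance graph of $P$ has maximum degree at most $D$. Then (\ref{smr}) holds whenever $G$ has no cycle shorter than $14D^2$ (Theorem~\ref{main}). The proof uses the covariance graph to show that the edges of an economical competitor can be taken to join nearby vertices. A dimension count then compares the two graphs.

We also show that girth alone is not enough, although it is enough in the simplest comparison. A Gaussian covariance graph of girth at least five has no more edges than any DAG or undirected graph that fits its distribution (Proposition~\ref{five}). Against maximal ancestral graphs, however, covariance graphs of any prescribed girth can lose by an arbitrarily large factor. Nor can the degree of the covariance graph in Theorem~\ref{main} be replaced by the degree of $G$ (Theorem~\ref{limits}).

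The paper is organized as follows. Section 2 fixes the terminology for graphs. Section 3 describes the Gaussian models and their basic properties. The main theorem is proved in Section 4, and the two counterexamples are constructed in Section 5. Section 6 concludes.

\section{Graph theory preliminaries}

A \emph{mixed graph} on a finite set $V$ has no loops and at most one edge between any two vertices, of the form $u-v$, $u\to v$ or $u\leftrightarrow v$. Its \emph{skeleton} is obtained by forgetting the arrowheads. Paths, cycles, forests, degrees and the distance $d_G$ refer to the skeleton. The \emph{girth} is the length of a shortest cycle, and is infinite for a forest. If the girth is at least $2R+2$, then every ball of radius $R$ induces a tree.

An inner vertex of a path is a \emph{collider} if both of its edges on the path have an arrowhead at it. We write $\pa(v)=\{u:u\to v\}$. A vertex $u$ is an \emph{ancestor} of $v$ if $u=v$ or there is a directed path from $u$ to $v$.

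\begin{definition}
A mixed graph is \emph{ancestral} if it has no directed cycle, no bidirected edge joins a vertex to one of its ancestors, and no endpoint of an undirected edge receives an arrowhead.
\end{definition}

The \emph{anterior set} $\ant(v)$ consists of the ancestors of $v$ and all vertices joined to them by paths of undirected edges. It is connected, and we put $\ant(A)=\bigcup_{v\in A}\ant(v)$. In an ancestral graph, a collider-free path has the form $u\leftarrow\dots\leftarrow a\,\cdots\,b\to\dots\to v$, where $a=b$, or $a\leftrightarrow b$, or $a$ and $b$ are joined by undirected edges. Such a path therefore lies in $\ant\{u,v\}$.

A set $S$ \emph{separates} $u$ and $v$ if every path between them has a non-collider in $S$ or a collider that is not an ancestor of a vertex of $S$. Two graphs with the same separations are \emph{Markov equivalent}.

\begin{definition}
A path between two non-adjacent vertices is \emph{inducing} if each inner vertex is a collider and an ancestor of an endpoint. An ancestral graph is \emph{maximal} if it has no inducing path.
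\end{definition}

\begin{lemma}\label{inducing}
Let $(u,c_1,\dots,c_k,v)$ be an inducing path in an ancestral graph. Then $c_1$ is an ancestor of $v$, $c_k$ is an ancestor of $u$, $k\ge2$, and $c_1\leftrightarrow\dots\leftrightarrow c_k$. Moreover $\ant\{u,v\}$ contains a cycle.
\end{lemma}

\begin{proof}
The edge between $u$ and $c_1$ has an arrowhead at $c_1$, so $c_1$ is not an ancestor of $u$. Likewise $c_k$ is not an ancestor of $v$. This gives the first three claims, and the fourth holds because the $c_i$ are colliders. A directed path from $c_1$ to $v$ and the path $(c_1,\dots,c_k,v)$ are distinct, and both lie in $\ant\{u,v\}$.
\end{proof}

We need the following special case of the characterization of Markov equivalence.

\begin{theorem}[\citealp{ARS09}]\label{equiv}
Two maximal ancestral graphs with the same triangle-free skeleton and the same colliders on paths of length two are Markov equivalent.
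\end{theorem}

\section{Gaussian Covariance and Ancestral Graphs}

Throughout, $P$ is a centered Gaussian distribution that is \emph{regular}, meaning that its covariance matrix $\Sigma=(\sigma_{uv})$ is positive definite. Its correlations are denoted by $\rho_{uv}$.

\subsection{Gaussian covariance graph models}

The graph of a symmetric matrix joins two distinct indices when the corresponding entry is nonzero. The \emph{covariance graph} $G_0$ of $P$ is the graph of $\Sigma$, and the \emph{concentration graph} is the graph of $\Sigma^{-1}$. We write $d_0$ for the distance in $G_0$, and $N[v]=\{u:\sigma_{uv}\ne0\}$, so that $v\in N[v]$.

The next lemma is a consequence of the path formula of \cite{JW05}.

\begin{lemma}[\citealp{MR09}]\label{tree}
If the graph of a positive definite matrix is a tree, then its inverse has no zero entry.
\end{lemma}

The following weaker statement holds on every graph.

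\begin{lemma}\label{support}
Let $M$ be positive definite, let $y$ be a vector with support $S$, and let $x\in S$. If $(My)_p=0$ for all $p\in S\setminus\{x\}$, then $S$ is connected in the graph of $M$.
\end{lemma}

\begin{proof}
If $C$ were a component of $S$ not containing $x$, then $y_C'M_{CC}\,y_C=\sum_{p\in C}y_p(My)_p=0$, which is impossible.
\end{proof}

\subsection{Gaussian ancestral graph models}

\begin{definition}
Let $H$ be an ancestral graph on $V$, and let $U$ be the set of endpoints of its undirected edges. We say that $H$ \emph{fits} $P$ if the following conditions hold.
\begin{itemize}
\item[i.] The matrix $\Lambda=(\Sigma_{UU})^{-1}$ satisfies $\Lambda_{uv}=0$ unless $u=v$ or $u-v$.
\item[ii.] For $x\notin U$ we have $X_x=\sum_{p\in\pa(x)}\lambda_{xp}X_p+\varepsilon_x$. The errors are independent of $\mathbf X_U$, and their covariance matrix $\Omega$ satisfies $\Omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$.
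\end{itemize}
We say that $H$ \emph{generates} $P$ if, in addition, the parameter $\Lambda_{uv}$, $\lambda_{xp}$ or $\Omega_{uv}$ of every edge is nonzero.
\end{definition}

If $H$ fits $P$ then $P$ is Markov to $H$, and the converse holds when $H$ is maximal \citep[Section 8]{RS02}. In particular, correlated vertices are joined by a collider-free path. Three further facts are immediate from the definition.
\begin{itemize}
\item Deleting the edges with zero parameter from a graph that fits $P$ gives a graph that generates $P$.
\item If $H$ generates $P$, then its subgraph induced by $\ant(A)$ generates the marginal distribution on $\ant(A)$.
\item The covariance graph, drawn with bidirected edges, generates $P$.
\end{itemize}

Suppose that $H$ generates $P$. For $x\in U$ put $\varepsilon_x=(\Lambda\mathbf X_U)_x$, and write $\varepsilon=B\mathbf X$. The support $S_x$ of row $x$ of $B$ consists of $x$ and its parents if $x\notin U$, and of $x$ and its undirected neighbours if $x\in U$. The matrix $B$ is block triangular, with diagonal blocks $\Lambda$ and a unit triangular matrix. Hence all principal minors of $B$ are nonzero. For distinct $x$ and $u$ we have
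\begin{align}
\cov(\varepsilon_x,X_u)&=0\quad\text{if }u\in U\cup\pa(x),\label{reg}\\
\cov(\varepsilon_x,\varepsilon_u)&\ne0\quad\text{if and only if }x-u\text{ or }x\leftrightarrow u.\label{err}
\end{align}
For $u\in\pa(x)$, equation (\ref{reg}) holds because $X_u$ is a combination of $\mathbf X_U$ and errors of proper ancestors of $x$, none of which is correlated with $\varepsilon_x$.

\begin{lemma}\label{forest}
Suppose that an ancestral forest generates $P$. Then adjacent vertices are correlated. If $u$ and $v$ are joined by a collider-free path, then $\rho_{uv}$ is the product of the correlations along that path. Otherwise $\rho_{uv}=0$.
\end{lemma}

\begin{proof}
The two sides of an edge are linked by that edge only. Hence $\sigma_{uv}=\Omega_{uv}$ if $u\leftrightarrow v$, and $\sigma_{uv}=\lambda_{vu}\sigma_{uu}$ if $u\to v$. If $u-v$, then $\sigma_{uv}\ne0$ by Lemma~\ref{tree}. The rest follows from the Markov property, since a non-collider $w$ on the path gives $X_u\cind X_v\mid X_w$, that is, $\rho_{uv}=\rho_{uw}\rho_{wv}$.
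\end{proof}

A covariance graph can be compared with DAGs and undirected graphs one vertex at a time.

\begin{proposition}\label{five}
If the covariance graph $G_0$ of a regular Gaussian distribution $P$ has girth at least five, then every DAG and every undirected graph that fits $P$ has at least $|G_0|$ edges.
\end{proposition}

\begin{proof}
We may assume that the graph generates $P$. Let $u$ be a neighbour of $x$ in $G_0$ with $\cov(\varepsilon_x,X_u)=0$. In the sum $\sum_{p\in S_x}B_{xp}\sigma_{pu}=0$ the term $p=x$ is nonzero, so $S_x$ meets $N[u]\setminus\{x\}$. By the girth assumption, these sets are disjoint for distinct neighbours $u$ of $x$. The number of such $u$ is therefore at most $|S_x|-1$. In a DAG this applies to all neighbours that precede $x$ in a topological order, and in an undirected graph to all neighbours. Summing over $x$ finishes the proof.
\end{proof}

\section{Sparsest Gaussian ancestral graphs}

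We now state the main result. Two lemmas and an example precede its proof.

\begin{theorem}\label{main}
Let an ancestral graph $G$ generate a regular Gaussian distribution $P$ whose covariance graph $G_0$ has maximum degree at most $D$, where $D\ge1$. Assume that
\begin{itemize}
\item[i.] $G$ has girth at least $14D^2$, or
\item[ii.] $G$ is $G_0$ drawn with bidirected edges, and has girth at least $6D+8$.
\end{itemize}
Then every ancestral graph $H$ on $V$ that fits $P$ satisfies $|H|\ge|G|$. If $|H|=|G|$, then $G$ and $H$ are maximal and Markov equivalent.
\end{theorem}

\begin{remark}
The hypothesis can be checked on $G$ alone. Suppose that each vertex is joined by collider-free paths to at most $D$ others. Then the degree bound holds for every choice of nonzero parameters. For instance, one may take $D=\Delta^{2h+1}$ if $G$ has maximum degree $\Delta$, no undirected edges, and no directed path longer than $h$.
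\end{remark}

The first lemma will be applied twice, to $G$ and to $H$, with different distances.

\begin{lemma}\label{anterior}
Let an ancestral graph $F$ generate $P$. Let $\delta$ be a distance on $V$, possibly taking infinite values, and let $r,s\ge0$. Assume that
\begin{itemize}
\item[a.] vertices adjacent in $F$ are within $\delta$-distance $r$;
\item[b.] for each $v$, every subset of $N[v]$ that contains $v$ and is connected in $F$ lies within $\delta$-distance $s$ of $v$;
\item[c.] every $\delta$-ball of radius $r+s$ induces a forest in $F$.
\end{itemize}
Then $\ant(v)\subseteq N[v]$ for all $v$, and vertices adjacent in $F$ are correlated.
\end{lemma}

\begin{proof}
First let $v\in U$, and let $\xi$ be column $v$ of $\Sigma_{UU}$. Its support is $T=U\cap N[v]$, and $\Lambda\xi$ vanishes outside $v$. By Lemma~\ref{support}, $T$ is connected by undirected edges. Suppose that some $w\in U\setminus T$ has a neighbour in $T$. Since $(\Lambda\xi)_w=0$, it has at least two. Then $T\cup\{w\}$ contains a cycle and lies within distance $r+s$ of $v$, contrary to (c). Hence $\ant(v)=T\subseteq N[v]$.

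For $v\notin U$ we use induction along the directed edges. For each parent $p$, the set $\ant(p)$ is a connected subset of $N[p]$. By (a) and (b), $\ant(v)$ lies within distance $r+s$ of $v$, so it induces a forest. Each of its vertices is joined to $v$ by a collider-free path, and Lemma~\ref{forest} gives $\ant(v)\subseteq N[v]$.

Finally, if $u$ and $v$ are adjacent, then $\ant\{u,v\}$ lies within distance $r+s$ of $v$, and Lemma~\ref{forest} applies again.
\end{proof}

The second lemma traces a correlation back to an error term, visiting only variables that share the correlation.

\begin{lemma}\label{climb}
Let $H$ generate $P$, and let $Y$ be a linear combination of the variables with $\cov(X_x,Y)\ne0$. Then there is a path $x=p_0,\dots,p_k$, with $k\ge0$ and $p_{i+1}\in S_{p_i}$, such that every $X_{p_i}$ is correlated with $Y$ and $\cov(\varepsilon_{p_k},Y)\ne0$.
\end{lemma}

\begin{proof}
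Put $\xi_p=\cov(X_p,Y)$. Let $C$ be the set of vertices reachable from $x$ inside the support of $\xi$ by steps from a vertex $p$ to a member of $S_p$. For $p\in C$ we have $\cov(\varepsilon_p,Y)=(B\xi)_p=(B_{CC}\,\xi_C)_p$. Since $B_{CC}$ is invertible, one of these numbers is nonzero.
\end{proof}

\begin{example}\label{ex}
Let $n\ge3$, $V=\{1,\dots,n\}$ and $S=\{2,\dots,n-1\}$. Take unit variances, $\sigma_{i,i+1}=1/3$ for $i<n$, and
\[
\sigma_{1n}=\tfrac19\big((\Sigma_{SS})^{-1}\big)_{2,n-1},
\]
with all other covariances equal to zero. We have $\sigma_{1n}\ne0$ by Lemma~\ref{tree}. Also $|\sigma_{1n}|\le1/3$, since the eigenvalues of $\Sigma_{SS}$ are at least $1/3$. Thus $\Sigma$ is strictly diagonally dominant and $G_0$ is an $n$-cycle.

By construction $\sigma_{1n}=\Sigma_{1S}(\Sigma_{SS})^{-1}\Sigma_{Sn}$, so $X_1\cind X_n\mid\mathbf X_S$. The distribution is unfaithful, and a procedure that deletes an edge whenever some conditioning set makes its endpoints independent would delete a true edge. Nevertheless, for $n\ge20$, Theorem~\ref{main} shows that every ancestral graph with at most $n$ edges that fits $P$ is Markov equivalent to the bidirected cycle.
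\end{example}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that $H$ generates $P$. Indeed, once the inequality is known in that case, it is strict for any graph having an edge with zero parameter.

\medskip\noindent\textbf{Step 1: correlated vertices are close in $G$.}
In both cases the girth is at least $2D+4$. Since $|N[v]|\le D+1$, Lemma~\ref{anterior} applies to $G$ with $\delta=d_G$, $r=1$ and $s=D$. Thus the edges of $G$ are edges of $G_0$, and $\ant(v)\subseteq N[v]$ in $G$.

A collider-free path from $u$ to $v$ lies in $\ant\{u,v\}$. This set has at most $2D+2$ vertices, so it induces a forest. By Lemma~\ref{forest}, all vertices of the path are correlated with $u$, and its length is therefore at most $D$. Put $\ell=D$ in case (i) and $\ell=1$ in case (ii). In both cases,
\begin{equation}\label{balls}
d_G\le\ell\,d_0,\qquad\text{and every $d_G$-ball of radius $3(D+1)\ell$ induces a tree in $G$},
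\end{equation}
because the girth is at least $6(D+1)\ell+2$.

\medskip\noindent\textbf{Step 2: shortening the edges of $H$.}
In this step and the next, $U$, $S_x$ and $\varepsilon_x$ refer to $H$. Call a vertex \emph{heavy} if it has more than $D$ parents in $H$, and \emph{light} otherwise. The \emph{span} of an edge is the $d_0$-distance between its endpoints.

For $x\notin U$, the set $S_x$ is connected in $G_0$ by (\ref{reg}) and Lemma~\ref{support}. Hence a directed edge into a light vertex has span at most $D$. If $x\leftrightarrow u$, then (\ref{err}) shows that $\sigma_{pq}\ne0$ for some $p\in S_x$ and $q\in S_u$. Hence a bidirected edge between light vertices has span at most $2D+1$.

Form a simple undirected graph $H'$ from the skeleton of $H$ in three moves:
\begin{itemize}
\item delete the directed edges into heavy vertices;
\item delete all remaining edges of span greater than $2D+1$;
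\item add every edge of $G_0$ that has a heavy endpoint.
\end{itemize}
Each heavy vertex accounts for more than $D$ deletions and at most $D$ additions. Therefore $|H'|\le|H|$, and equality forces $H'$ to be the skeleton of $H$. All edges of $H'$ have span at most $2D+1$.

\medskip\noindent\textbf{Step 3: local connections in $H'$.}
We claim that any two correlated vertices $x$ and $u$ are joined by a walk in $H'$ that stays within $d_0$-distance $D+2$ of $u$.

Apply Lemma~\ref{climb} to $x$ and $X_u$. Follow the resulting path until it first meets a heavy vertex or a vertex of $U$, or else to its end. Call the vertex reached $x'$. The path so far lies in $N[u]$. Each of its edges is directed into a light vertex, and so belongs to $H'$. If $x'$ is heavy, then it equals $u$ or is adjacent to $u$ in $H'$, and the claim follows. Otherwise put
\[
(Y,S)=(X_{x'},\{x'\})\ \text{ if }x'\in U,\qquad (Y,S)=(\varepsilon_{x'},S_{x'})\ \text{ if }x'\notin U.
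\]
In either case $Y$ is a combination of $\mathbf X_S$ and is correlated with $X_u$. Every other vertex of $S$ is adjacent to $x'$ in $H'$, by an edge of span at most $D$.

Now apply Lemma~\ref{climb} to $u$ and $Y$. Follow the path until it first meets a heavy vertex, or else to its end, and call the vertex reached $u'$. Each vertex of this path lies in $N[p]$ for some $p\in S$, hence within $d_0$-distance $D+2$ of $u$. Its directed edges belong to $H'$ as before. An undirected edge can occur only if $x'\in U$, since otherwise $Y$ is independent of $\mathbf X_U$. In that case both of its endpoints lie in $N[x']$, so it has span at most two and belongs to $H'$.

It remains to join $u'$ to $x'$. If $u'$ is heavy, then it belongs to $S$ or is adjacent in $H'$ to a vertex of $S$, which suffices. If $u'$ is light, then $\cov(\varepsilon_{u'},Y)\ne0$. By (\ref{reg}) and (\ref{err}), either $u'=x'$ or $u'\leftrightarrow x'$. In the latter case the edge belongs to $H'$, because both endpoints are light. This proves the claim.

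\medskip\noindent\textbf{Step 4: counting edges.}
Regard sets of edges as vectors over $\mathbb F_2$. For each edge of $H'$, choose a shortest path in $G$ between its endpoints. This path has length at most $(2D+1)\ell$. Extend the assignment to a linear map
\[
\pi:\mathbb F_2^{E(H')}\longrightarrow\mathbb F_2^{E(G)}.
\]
An edge set and its image have the same vertices of odd degree.

Suppose that all vertices of an edge set $z$ of $H'$ lie within $d_0$-distance $2D+2$ of a vertex $u$. Then $\pi(z)$ lies within $d_G$-distance
\[
(2D+2)\ell+\tfrac12(2D+1)\ell\le3(D+1)\ell
\]
of $u$, hence in a tree by (\ref{balls}). In a tree, an edge set is determined by its vertices of odd degree.

Let $xu$ be an edge of $G$. Its endpoints are correlated by Step 1. Let $z$ be the sum of the edges of the walk from Step 3. The odd vertices of $z$ are $x$ and $u$, so $\pi(z)$ is the single edge $xu$. Thus $\pi$ is onto, and
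\[
|H|\ge|H'|\ge|G|.
\]

\medskip\noindent\textbf{Step 5: the case of equality.}
Let $|H|=|G|$. Then $H'$ is the skeleton of $H$ and $\pi$ is injective. By Step 4, a cycle of $H$ inside a $d_0$-ball of radius $2D+2$ would be mapped to zero. Hence these balls induce forests in $H$, and Lemma~\ref{anterior} applies to $H$ with $\delta=d_0$, $r=2D+1$ and $s=1$.

Let $F$ be either $G$ or $H$. We now know that vertices adjacent in $F$ are correlated, that $\ant(v)\subseteq N[v]$ in $F$, and that $d_0$-balls of radius two induce forests in $F$. So Lemma~\ref{forest} applies to $\ant\{u,v,w\}$ whenever $u,v\in N[w]$. This yields two rules.
\begin{itemize}
\item[(R1)] Distinct vertices $u$ and $v$ are adjacent in $F$ if and only if $\rho_{uv}\ne0$ and no third vertex $w$ satisfies $\min(|\rho_{uw}|,|\rho_{wv}|)>|\rho_{uv}|$.
\item[(R2)] On a path $(u,w,v)$ of $F$, the vertex $w$ is a collider if and only if $\rho_{uv}=0$.
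\end{itemize}
Rule (R2) is immediate. For (R1), suppose first that $u$ and $v$ are correlated but not adjacent. An inner vertex $w$ of the path between them in $\ant\{u,v\}$ satisfies $\rho_{uv}=\rho_{uw}\rho_{wv}$, which gives the strict inequality. Suppose next that they are adjacent and that $w$ is correlated with both. In the forest on $\ant\{u,v,w\}$, the path from $w$ to one of them, say $v$, passes through the other. Then $|\rho_{wv}|=|\rho_{wu}\rho_{uv}|<|\rho_{uv}|$.

The rules depend only on $P$, so $G$ and $H$ have the same skeleton and the same colliders. In either graph $\ant\{u,v\}$ has at most $2D+2$ vertices and so contains no cycle. Both graphs are therefore maximal by Lemma~\ref{inducing}, and they are Markov equivalent by Theorem~\ref{equiv}.
\end{proof}

\begin{remark}
Rule (R1) is the data-processing rule of \cite{M06}. The proof shows that, under the hypotheses of the theorem, (R1) and (R2) find the sparsest ancestral graph up to equivalence. Step 4 is a finite relative of the principle that treeings realize the cost of an equivalence relation \citep{G00}.
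\end{remark}

\begin{remark}
Under the hypotheses of Theorem~\ref{main}, with $P$ fixed, maximizing the BIC over all ancestral graphs recovers the equivalence class of $G$ with probability tending to one as the sample size $n$ grows. Indeed, by (\ref{reg}) the parameters are continuous functions of $\Sigma$, so each model is closed in the positive definite cone. A model not containing $P$ therefore loses an amount of order $n$ in log-likelihood. For a model containing $P$, the maximum lies between the value at $P$ and the unrestricted maximum, and these differ by $O_P(1)$. The penalty of $\frac12\log n$ per edge then decides.
\end{remark}

\section{Gaussian graphs of large girth that are not sparsest}

We now show that the degree of the covariance graph must enter Theorem~\ref{main}.

\begin{theorem}\label{limits}
Let $g\ge3$ be an integer and let $\eta>0$.
\begin{itemize}
\item[i.] There is a regular Gaussian distribution whose covariance graph $G_0$ has girth greater than $g$, and which is Markov to a maximal ancestral graph with fewer than $\eta|G_0|$ edges.
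\item[ii.] There is a regular Gaussian distribution generated by a maximal ancestral graph $G$ of maximum degree four and girth greater than $g$, which is Markov to a maximal ancestral graph with $|G|-2$ edges.
\end{itemize}
\end{theorem}

For (i) we shall place variables in overlapping blocks. Each block correlates its members at little cost in edges. Most of these correlations cancel between two blocks, and those that survive form a graph with few short cycles. The next lemma supplies the blocks. Below, $c$ and $C$ denote positive constants that depend only on $g$.

\begin{lemma}\label{blocks}
Let $n$ be a sufficiently large power of two and put $m=n^g$. Consider $m$ left types and $m$ right types. There are a finite set of \emph{terminals}, each having a type, a finite family of \emph{blocks} $w$, each containing at most one terminal of each type, signs $\chi_i(w)=\pm1$ for each type $i$ and block $w$, and a graph $M$ on the terminals, with the following properties.
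\begin{itemize}
\item[a.] Each edge of $M$ joins a left and a right terminal that share exactly one block.
\item[b.] Two distinct terminals of types $i$ and $j$ that are not adjacent in $M$ satisfy $\sum_w\chi_i(w)\chi_j(w)=0$, the sum being over the blocks that contain both.
\item[c.] $|M|>c\,n^{1/g}\beta$, where $\beta$ is the sum of the sizes of the blocks plus the number of cycles of length at most $g$ in $M$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\theta=n^{-1+1/g}$. Choose a bipartite graph $\Gamma$ between the left and right types that has at least $\theta m^2/2$ edges and at most $C(\theta m)^k$ cycles of length $k$, for each $k\le g$. A random bipartite graph with edge probability $\theta$ has these properties with positive probability.

Let $\widetilde W$ be the right-angled Coxeter group with one involution $s_{ij}=s_{ji}$ for each pair of distinct types not adjacent in $\Gamma$, in which two generators commute when they share an index. We use two standard facts (see \citealp{D08}). First, $\widetilde W$ is residually finite. Second, a word representing the identity can be reduced to the empty word by deleting adjacent equal letters and interchanging adjacent distinct letters that share an index.

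Let $A_i$ be the finite abelian subgroup generated by the $s_{ij}$ with $i$ fixed. Choose a finite quotient $W$ of $\widetilde W$ such that the abelianization map factors through $W$, and such that no nontrivial product of at most $g$ elements of $\bigcup_iA_i$ becomes trivial in $W$. The abelianization shows that, for $i\ne j$, the intersection $A_i\cap A_j$ in $W$ is trivial if $ij$ is an edge of $\Gamma$, and is $\{1,s_{ij}\}$ otherwise.

The terminals of type $i$ are the left cosets of $A_i$ in $W$. The block $w\in W$ contains the terminal $wA_i$ of each type $i$. Join two terminals if they share a block and their types are adjacent in $\Gamma$. This graph has $|W||\Gamma|$ edges and satisfies (a). Order the types, and let $\chi_i$ be the character of $W$ that equals $-1$ on $s_{kl}$ exactly when $i=\min(k,l)$. Non-adjacent terminals of types $i$ and $j$ that share a block $w$ share exactly the blocks $w$ and $ws_{ij}$. Since $\chi_i(s_{ij})\chi_j(s_{ij})=-1$, property (b) holds.

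\emph{Counting cycles.} Consider a cycle of length $k\le g$ with successive types $i_1,\dots,i_k$. Let $w_{l-1}$ and $w_l$ be the blocks of the two edges at its $l$th terminal, with $w_k=w_0$. Then $h_l=w_{l-1}^{-1}w_l$ lies in $A_{i_l}$, and $h_1\cdots h_k=1$ holds in $W$, hence in $\widetilde W$. The terminals of the cycle are distinct, so
\begin{equation}\label{distinct}
h_l\cdots h_{l'}\notin A_i\qquad\text{whenever }l<l'\text{ and }i_l=i_{l'}=i.
\end{equation}
Write each $h_l$ as a product of distinct generators of $A_{i_l}$. Let $r$ be the number of distinct types on the cycle. Call a type \emph{outer} if it is not on the cycle but is an index of some letter of the word $h_1\cdots h_k$. We claim that the number $q$ of outer types satisfies
\begin{equation}\label{outer}
2q\le k-r.
\end{equation}

Fix a reduction of the word, and pair the letters that are deleted together. If two pairs interlace, then their letters share an index, because they must be interchanged at some stage. Let $j$ be outer. A letter $s_{ij}$ can occur only in factors of type $i$, so some pair of such letters lies in factors $h_l$ and $h_{l'}$ of type $i$, with $l<l'$.

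From the subword $h_l\cdots h_{l'}$ delete all the pairs it contains, innermost first. This does not change its value, since at each deletion the enclosed letters commute with the deleted one. A remaining letter in a factor strictly between $l$ and $l'$ belongs to a pair that interlaces the chosen pair, so it has index $i$ or $j$. By (\ref{distinct}), one of these letters is $s_{i'j}$ with $i'\ne i$. Its partner lies outside the subword.

Thus each outer type $j$ gives two crossing chords on the positions $1,\dots,k$, which we call mates. One joins two positions of type $i$, and the other joins two positions of type $i'\ne i$. Chords that have different types and come from different outer types do not cross, as their letters share no index. So each chord is the only chord of its type that crosses its mate, and it therefore lies on no cycle of chords. The $2q$ chords thus form a forest on $k$ positions with at least $r$ components. This proves (\ref{outer}).

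A cycle is determined by $w_0$, its types and the $h_l$. Once the types and the outer types are chosen, there are at most $C$ choices for the $h_l$. If $r=k$, then $q=0$ and the types form a cycle of $\Gamma$. If $r<k$, then $r+q\le k-1$. Hence the number of $k$-cycles is at most
\[
C|W|\big((\theta m)^k+m^{k-1}\big).
\]

\emph{Sampling.} Keep each terminal independently with probability $n/m$, and let $M$ be the induced graph. Properties (a) and (b) persist. The expected number of edges is at least $|W|\theta n^2/2=|W|n^{1+1/g}/2$. The expected sum of the block sizes is $2n|W|$. The expected number of $k$-cycles is at most $C|W|((\theta n)^k+n^k/m)\le Cn|W|$. For small $c$ the expectation of $|M|-c\,n^{1/g}\beta$ is therefore positive, and some outcome satisfies (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limits}(i)]
Take the blocks of Lemma~\ref{blocks}, discard the empty ones, and put $d=\log_2m$. We define the variables through centered, jointly Gaussian errors, which are independent unless a covariance is specified.

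\medskip\noindent\textbf{Step 1: tree variables.}
For each block and each side, take a complete binary tree of depth $d$ whose leaves are the types of that side, in a fixed order. Retain the root and the nodes on the paths from the root to the types present in the block. Denote the children of a node $v$ by $v0$ and $v1$. Put $c_0=3$ and $c_{t+1}=2c_t+1$.

A retained node $v$ of depth $t$ has an error $e_v$ of variance one and, if $t<d$, an error $f_v$ of variance $1/c_t$. Set $e_v=0$ for absent nodes. The observed variables at $v$ are the Haar-like combinations
\[
Y_v=e_v-e_{v0}-e_{v1},\qquad Y'_v=f_v-e_{v0}+e_{v1},
\]
the second only if $t<d$. The error $e_v$ is the sum of the $Y_u$ over the subtree rooted at $v$. So $Y_v$ and $Y'_v$ obey linear equations with errors $e_v$ and $f_v$, in which the parents are the $Y_u$ with $u$ strictly below $v$.

Let $v_0,\dots,v_d$ be the path from the root to a retained leaf $i$. Put $\kappa_t=1$ if $v_{t+1}=v_t0$, and $\kappa_t=-1$ otherwise. Define
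\[
\phi_i=\sum_{t\le d}e_{v_t}+\sum_{t<d}\kappa_tc_tf_{v_t}.
\]
Then $\cov(\phi_i,e_{v_t})=1$ and $\cov(\phi_i,f_{v_t})=\kappa_t$. It follows that $Y_{v_d}$ is the only observed tree variable correlated with $\phi_i$. Since $Y_{v_t}+\kappa_tY'_{v_t}=e_{v_t}+\kappa_tf_{v_t}-2e_{v_{t+1}}$, we also have
\begin{equation}\label{haar}
\phi_i+2e_{v_0}=\sum_{t<d}c_t\big(Y_{v_t}+\kappa_tY'_{v_t}\big)+c_dY_{v_d}.
\end{equation}

\medskip\noindent\textbf{Step 2: central and terminal variables.}
In each block, let $e_L$ and $e_R$ be the errors at the two roots. Take errors $a,a',b,b'$ of variance one with $\cov(a,b)=1/2$, and observe
\[
Z_1=a'-e_L+\tfrac12e_R,\quad Z_2=a+a'-2e_L,\quad
Z_3=b'-e_R+\tfrac12e_L,\quad Z_4=b+b'-2e_R.
\]
These obey linear equations with errors $a',a,b',b$, respectively. Their parents are the variables $Y_v$ of the block, together with $Z_1\to Z_2$ and $Z_3\to Z_4$. There is also the edge $Z_2\leftrightarrow Z_4$.

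A left terminal $x$ of type $i$ has an error $\varepsilon_x$ and the observed variable
\[
X_x=\varepsilon_x+\sum_{w\ni x}\chi_i(w)\,(a_w+a'_w+\phi_{w,i}),\qquad
\cov(\varepsilon_x,b'_w)=-\tfrac12\chi_i(w)\ \text{ for }w\ni x,
\]
where the subscript $w$ indicates the block. Right terminals are defined symmetrically, exchanging $(a,a')$ with $(b,b')$. We have $a+a'+\phi_i=Z_2+(\phi_i+2e_L)$. By (\ref{haar}), a left terminal therefore has just $2d+2$ parents in each of its blocks, together with one bidirected edge to $Z_3$.

We now find the covariance graph. For a left terminal $x$ of type $i$ in a block $w$, the covariances of $\chi_i(w)X_x$ with the errors of that block are
\[
\begin{array}{cccccc}
a&a'&b&b'&e_L&e_R\\\hline
1&1&1/2&-1/2&1&0
\end{array}
\]
and right terminals are symmetric. Hence terminals are uncorrelated with $Z_1,\dots,Z_4$. A terminal is correlated with just one non-terminal variable in each of its blocks, namely its leaf. Each non-terminal variable is correlated with at most ten other variables.

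A block $w$ containing distinct terminals of types $i$ and $j$ contributes $\chi_i(w)\chi_j(w)\gamma_{ij}$ to their covariance. Here $\gamma_{ij}=-1/2$ for types on opposite sides, and $\gamma_{ij}=2+\cov(\phi_i,\phi_j)$ for types on the same side. Neither value depends on $w$. By (a) and (b), the covariance graph on the terminals is exactly $M$.

Select one edge from each cycle of $M$ of length at most $g$. Cancel it by giving the errors of its two endpoints the opposite covariance, at the cost of one bidirected edge. Take the variances of the terminal errors so large that the covariance matrix of all errors is positive definite. The distribution is then regular. Its covariance graph on the terminals has girth greater than $g$ and at least $|M|-\beta$ edges.

Let $H_1$ be the mixed graph of these equations. There are at most $Cd\beta$ retained nodes, and each lies below at most $d$ others, so $|H_1|\le Cd^2\beta$. The graph is ancestral: it has no directed cycle, terminals have no children, $Z_2$ and $Z_4$ have only terminal children, $Z_3$ is not an ancestor of a left terminal, and $Z_1$ is not an ancestor of a right terminal.

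It is also maximal. The inner vertices of an inducing path have children, so by Lemma~\ref{inducing} they would be $Z_2$ and $Z_4$ of one block. The endpoint next to $Z_2$ would then be a parent of $Z_2$ having $Z_4$ as an ancestor, and there is no such vertex.

\medskip\noindent\textbf{Step 3: subdividing the other covariances.}
For each edge $uv$ of the covariance graph that does not join two terminals, introduce $g$ new observed variables. They are independent of everything else and have a path as covariance graph. Let $\xi$ be the combination of them that has covariance one with the first and zero with the others. Define $\xi'$ likewise with the last in place of the first. Then $\cov(\xi,\xi')$ is an entry of their inverse covariance matrix, and is nonzero by Lemma~\ref{tree}.

Add $\xi$ to $X_u$ and $-\sigma_{uv}\xi'/\cov(\xi,\xi')$ to $X_v$. In the covariance graph, this replaces $uv$ by a path of length $g+1$ and changes nothing else. The final distribution is regular, and its covariance graph $G_0$ has girth greater than $g$.

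The old equations hold with the same errors once the added terms are subtracted. So a vertex $x$ acquires as parents the new variables on the subdivided edges that meet $\{x\}\cup\pa(x)$. The new variables have no parents, and are joined along their paths by bidirected edges. The resulting graph $H$ is ancestral and fits the distribution.

By Lemma~\ref{inducing}, a new vertex cannot be an endpoint of an inducing path, as it has no proper ancestor. It cannot be an inner vertex either: arrowheads at new vertices come only from new vertices, so the whole path would be new. Ancestry among the old vertices is unchanged, so $H$ is maximal.

A non-terminal vertex meets at most ten subdivided edges. A terminal meets one for each of its blocks, and is nobody's parent. Hence $|H|\le Cd^2\beta$, whereas $|G_0|\ge|M|-\beta>(c\,n^{1/g}-1)\beta$. Since $d=g\log_2n$, we have $|H|<\eta|G_0|$ for large $n$.
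\end{proof}

The second construction combines directed paths with a bidirected path through the same vertices. It is modelled on the obstruction to parameter identifiability found by \cite{DFS11}.

\begin{proof}[Proof of Theorem~\ref{limits}(ii)]
A random $8$-regular graph has girth greater than $g$ with probability bounded away from zero \citep{B80}. It decomposes into Hamilton cycles with probability tending to one \citep{KW01}. Fix such a graph on a large set $I$, with Hamilton cycles $C_1,\dots,C_4$.

Take the vertex set $I\times\{1,2,3\}$. In layer $k$, draw a directed Hamilton path that follows $C_k$ and ends at a vertex $r_k$. Choose the three ends so that their first coordinates are at mutual distances greater than $g$. Listing $I$ as $i_1,i_2,\dots$ along $C_4$, draw the bidirected Hamilton path
\[
x=(i_1,1)\leftrightarrow(i_1,2)\leftrightarrow(i_1,3)\leftrightarrow(i_2,1)\leftrightarrow\cdots.
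\]
Add a vertex $v$ with parents $r_1,r_2,r_3$, and call the graph $G$. It has maximum degree four. Deleting $v$ and contracting the triples $\{i\}\times\{1,2,3\}$ gives a subgraph of the $8$-regular graph, so $G$ has girth greater than $g$. It is ancestral because bidirected edges join different layers.

Set all directed coefficients equal to one. On $I\times\{1,2,3\}$, let $\Omega$ be the Laplacian of the bidirected path with one added to the entry $(x,x)$, which is positive definite. Let $\varepsilon_v$ be independent of the other errors. Then $X_v=\varepsilon_v+\sum_{u\ne v}\varepsilon_u$. For $u\ne v$, the covariance $\cov(X_v,\varepsilon_u)$ is a row sum of $\Omega$, so it vanishes unless $u=x$. We may therefore take $X_v$ itself as the error at $v$. The distribution is then fitted by the ancestral graph $H$ in which the three edges into $v$ are replaced by $x\leftrightarrow v$.

It remains to check maximality. In both graphs $v$ has no children, so it is not an inner vertex of an inducing path. Nor is it an endpoint: in $G$ it sends no arrowhead, and in $H$ it has no proper ancestor. Every inner vertex of an inducing path thus lies in the layer of an endpoint. By Lemma~\ref{inducing}, the first inner vertex $c_1$ lies in the layer of the far endpoint. Since $c_1\leftrightarrow c_2$, the vertex $c_2$ lies in a different layer, which is that of the near endpoint $u$. Hence $u\leftrightarrow c_1\leftrightarrow c_2$ with $u$ and $c_2$ in the same layer. This is impossible, because three consecutive vertices of the bidirected path lie in three different layers.
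\end{proof}

\section{Conclusion}

Cancellation between paths makes faithfulness fail on graphs with cycles. We have shown that it cannot make a Gaussian ancestral graph lose its place as the unique sparsest model, up to Markov equivalence, when its edge parameters are nonzero and its cycles are long relative to the degree $D$ of the covariance graph. In that regime, faithfulness can be replaced by a condition on the graph, with hidden and selection variables allowed in the true model and in its competitors.

The girth that is needed tends to infinity with $D$ by Theorem~\ref{limits}. By Theorem~\ref{main} it is at most quadratic in $D$, and at most linear for covariance graphs. We have not determined its order of growth. It would also be useful to have finite-sample versions of Theorem~\ref{main}, and to know whether a bound on the degree of the concentration graph can play the role of $D$.

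\end{document}
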